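# Sparring with UCB Has Logarithmic Expected Regret for Almost All Exploration Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparring handles dueling bandits by letting two ordinary bandit algorithms play against each other. Ailon, Karnin and Joachims (2014) conjectured that its regret is asymptotically bounded by the combined regret of these two algorithms. The logarithmic guarantees known so far require learners built for adversarial rewards. We prove the conjecture for the UCB policy of the original paper, in expectation and with no overhead in the leading constant, for almost every pair of exploration rates. The result holds for any number of strictly ordered arms, under an arithmetic condition on the ratio of the rates that does not depend on the instance. Some such condition is necessary: if the rates are close and their ratio is rational, the expected regret is polynomial already with two arms.

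**Keywords:** Dueling bandits; Sparring; Upper confidence bounds; Independent learners; Diophantine approximation.

## 1. Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects an arm and observes a random reward. The UCB policy (Auer et al., 2002) selects the arm with the largest upper confidence bound and has logarithmic regret. In applications such as the evaluation of search engines, however, one only observes which of two options a user prefers. This is the *dueling bandit* problem (Yue et al., 2012), for which dedicated algorithms have been designed (Zoghi et al., 2014; Komiyama et al., 2015).

Ailon et al. (2014) proposed to reuse ordinary bandit algorithms instead. Their simplest reduction, *Sparring*, runs two learners, lets each choose one side of the duel, and rewards the winner. It was the best method in their experiments. They conjectured that its regret is asymptotically bounded by the combined regret of the two learners, possibly with a small overhead. The difficulty is that neither learner faces a stochastic environment.

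Later analyses avoid this difficulty by changing the learners. Exponential weights give square-root regret (Dudík et al., 2015). Tsallis-INF gives logarithmic regret, both for utility-based preferences (Zimmert and Seldin, 2021) and under a Condorcet winner (Saha and Gaillard, 2022). Sui et al. (2017) replace the two learners by a single Thompson sampler. We know of no logarithmic bound on the expected regret of Sparring with UCB. Zimmert and Seldin (2021) argue from experiments that UCB is unsuitable for it. Moreover, independent UCB learners are known to synchronize in other games, such as channel selection (Besson and Kaufmann, 2018) and pricing (Hansen et al., 2021; Douglas et al., 2024).

In this paper we keep the UCB policy of Ailon et al. (2014) unchanged, and only allow the two learners to have different exploration rates $\beta_L$ and $\beta_R$. Our main result (Theorem 9) is that the conjecture holds for almost every value of $\beta_L/\beta_R$, on every instance with strictly ordered arms. To first order, the expected regret is the sum of what the two learners would pay against the best arm. The exceptional ratios cannot be ignored: near $1$, every rational ratio gives polynomial regret (Theorem 2).

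Section 2 presents the model. Section 3 gives the lower bound, which identifies the obstacle. Section 4 develops the upper bound. The proofs are in the appendices.

## 2. Dueling Bandit Model and the Sparring Algorithm

There are $K\ge2$ arms. Arm $a$ beats arm $b$ with probability $p(a,b)=1-p(b,a)$, independently across duels. We assume that the arms are *strictly ordered*: up to a relabeling unknown to the learners, $p(a,b)>1/2$ whenever $a<b$. This covers distinct utilities with any strictly increasing link function. Let
$$\Delta_a=2p(1,a)-1,\qquad \delta=\min_{a<b}\,(2p(a,b)-1).$$

In round $s$, each learner $j\in\{L,R\}$ selects an arm $A^j(s)$ and observes whether it wins the duel. The regret is
$$R_T=\frac12\sum_{s=1}^T\big(\Delta_{A^L(s)}+\Delta_{A^R(s)}\big).$$

Let $N_a^j(s)$ be the number of rounds before $s$ in which $j$ plays $a$. Let $S_a^j(s)$ be its wins minus its losses in those rounds. Learner $j$ selects an arm maximizing the index
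$$U_a^j(s)=\frac{S_a^j(s)}{N_a^j(s)}+\sqrt{\frac{\beta_j\log s}{N_a^j(s)}},$$
which is $+\infty$ for an unplayed arm. Ties are broken by any non-anticipating rule, possibly randomized. We assume $\beta_L,\beta_R>4$. After rescaling rewards to $\{0,1\}$, this is exactly the UCB policy of Ailon et al. (2014) with parameter $\alpha_j>0$, where $\beta_j=2(\alpha_j+2)$.

Against an opponent who always plays arm $1$, learner $j$ faces a stochastic bandit with gaps $\Delta_a/2$. Its expected regret is then asymptotic to $\frac{\beta_j}{2}\sum_{a\ge2}\Delta_a^{-1}\log T$. With no overhead, the conjecture therefore reads
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\le C^*:=\frac{\beta_L+\beta_R}{2}\sum_{a=2}^K\frac1{\Delta_a}.\tag{1}$$

**Definition 1.** A round is *perfect* if both learners play arm $1$. It is a *collision* if both play the same arm $a\ge2$.

In a collision each learner wins with probability $1/2$, just as in a perfect round. A collision thus costs regret without revealing that the arm is bad.

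## 3. A Polynomial Lower Bound for Commensurable Rates

While an arm with count $n\ge1$ and score $\sigma$ is not played by $j$, its index follows the increasing *curve*
$$g(s)=\frac\sigma n+\sqrt{\frac{\beta_j\log s}{n}}.$$
The index of arm $1$ is eventually close to zero. So an arm with $\sigma<0$ is tried again near time $\exp(\sigma^2/(\beta_jn))$. If $\beta_L/\beta_R$ is rational, these times can agree exactly for the two learners, and a long run of collisions can follow.

**Theorem 2** (proved in Appendix D). *Let $K=2$ and $0<\Delta_2<1$. Suppose that $\beta_L/\beta_R$ is rational and that*
$$\rho:=\frac12-\frac{(\sqrt{\beta_L}-\sqrt{\beta_R})^2}{8}>0 .$$
*Then $\mathbb E[R_T]\ge T^{\rho-o(1)}$.*

The proof steers the learners to proportional statistics. It extends the observation of Besson and Kaufmann (2018) that index policies with identical statistics can keep colliding.

Irrationality alone does not restore (1). Fix $\beta_R$ and a rational multiple $\beta_0>4$ of it with $\rho>0$. For $\beta_L$ slightly above $\beta_0$, the first $T$ rounds are those of rate $\beta_0$, with $L$ resolving ties first in favor of the least played arm. Theorem 2 applies to this rule. Hence, for each $n$, the rates $\beta_L$ such that $\mathbb E[R_T]>T^{\rho/2}$ for some $T\ge n$ contain a dense open subset of $\{\beta_L>4:\rho>0\}$. So (1) fails on a residual subset of that interval.

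## 4. Logarithmic Regret for Non-Resonant Rates

Write $\|x\|$ for the distance from $x$ to the nearest integer.

**Definition 3.** The rates are *non-resonant* if there is $c>0$ such that, for $x\in\{\beta_L/\beta_R,\ \beta_R/\beta_L\}$ and all positive integers $n,k$,
$$\|nk^2x\|\ge c\,n^{-2}k^{-1.01}.$$

Almost every ratio is non-resonant, by the usual Borel–Cantelli argument of metric Diophantine approximation. In each unit interval, the set where $\|nk^2x\|<n^{-2}k^{-1.01}$ has measure at most $2n^{-2}k^{-1.01}$, which is summable. So almost every irrational $x$ belongs to only finitely many of these sets. The same holds for $1/x$.

### 4.1 From Regret to Collisions

Throughout, $C$ and $c$ denote positive constants that depend on the instance and the rates, and may change from line to line. The integer $t$ is large and $\ell=\log t$. We write $x\lesssim y$ for $x\le C\ell^Cy$, and $\tilde O(y)$ for a quantity whose absolute value is $\lesssim y$.

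Among the rounds before $s$, let

- $B(s)$ be the number of collisions;
- $D(s)$ be the number of rounds in which the two arms differ;
- $F(s)$ be the number of rounds in which $U_1^L$ or $U_1^R$ is negative.

Set
$$M(s)=\sum_j\sum_{a\ge2}N_a^j(s),\qquad Q(s)=1+B(s)+F(s)^2,\qquad Q_\infty=\lim_{s\to\infty}Q(s).$$
Note that $R_T\le M(T+1)$.

For each ordered pair of arms, we draw in advance an i.i.d. *stack* of duel results, which is read in order whenever that pair is played. Given the history before a fixed round, the unread entries are independent and keep their original laws. Let $Z$ be the simple random walk formed by the results of $L$ in stack $(1,1)$, and let $Z(s)$ be its position just before round $s$.

Fix $\kappa$ with $2<\kappa<\min(3,\beta_L/2,\beta_R/2)$, and a large constant $C_0$. Let $G_t$ be the event that the following hold, where a *block* means consecutive entries among the first $2t$ of a stack.

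- **(G1)** $S_1^j(s)\ge-\sqrt{\kappa N_1^j(s)\ell}$ for both learners and all $s\le2t$.
- **(G2)** In each block of $n$ duels between two distinct arms, the better arm's wins minus losses is at least $\delta n/2-C_0\ell$.
- **(G3)** Over each block of $n$ steps, $Z$ moves by at most $C_0\sqrt{n\ell}$. If $n\ge\ell^6$, its maximum and minimum over the block differ by more than $\ell^2$.

**Lemma 4** (proved in Appendix A). *We have $\mathbb P(G_t^c)\lesssim t^{-\kappa/2}$. There is a constant $c_0\in(0,1/3)$ such that, on $G_t$:*

*(a) $U_1^j(s)>0$ for $\sqrt t\le s\le2t$.*

*(b) $M(s)\le C(Q(s)+\ell)$ and $D(s)\lesssim\sqrt{Q(s)}$ for $s\le2t$.*

*(c) At least $3c_0t$ rounds before $t$ are perfect. For $s\in I:=[c_0t,2t]$,*
$$N_1^j(s)\ge ct,\qquad |S_1^j(s)|\le C\sqrt{t\ell},\qquad U_1^j(s)\le C\sqrt{\ell/t}.$$

By (b), logarithmic expected regret will follow from $\mathbb E[Q_\infty]<\infty$.

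### 4.2 How Collisions Can Start

The three lemmas of this subsection are deterministic statements on $G_t$. They are proved in Appendix B. The first shows that, without collisions, exploration comes in short bursts.

**Lemma 5.** *Let $u\le s$ belong to $I$. Suppose that round $u$ is perfect and that $[u,s)$ contains no collision. Then at most $C(\ell+\sqrt{(s-u)\ell})$ rounds of $[u,s)$ are not perfect. In particular, every run of non-perfect rounds in $[u,s)$ has length at most $C\ell$.*

Say that an arm $a\ge2$ is *close* for $j$ at round $s$ if $|U_1^j(s)-U_a^j(s)|\le\ell^{3/2}/t$. Put $e_L=1$ and $e_R=-1$.

**Lemma 6.** *Let $v\le t^{0.1}$ be a positive integer with $[s-v,s]\subset I$. If $a$ is close for $j$ at round $s$ and $N_a^j(s)\ge2v^2$, then*
$$e_j\,(Z(s)-Z(u))\le C\ell^{3/2}\qquad\text{for all }u\in[s-v,s].$$

The proof follows two indices up to the time when they meet. A similar comparison is used by Besson and Kaufmann (2018) to count arm switches.

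Thus $L$ returns to a heavily sampled arm only when $Z$ is near a recent minimum, and $R$ does so only when $Z$ is near a recent maximum. These two events exclude each other. For lightly sampled arms, non-resonance keeps the learners apart.

To combine these facts, call a perfect round in $[2c_0t,2t]$ an *anchor* if at least $\ell^6$ of the preceding $\lceil\ell^7\rceil$ rounds are perfect. Call a round $s\le2t$ *quiet* if there is an anchor $u\le s$ such that $[u,s)$ contains no collision. A quiet round may itself be a collision.

**Lemma 7.** *Assume that the rates are non-resonant. Let $s$ be a quiet round in which each learner $j$ plays an arm $a_j\ge2$, and let $s_0$ be the last perfect round before $s$. Then $s-s_0\le C\ell$, and $a_j$ is close for $j$ at $s_0$. One of the two counts $N_{a_j}^j(s_0)$ is at most $\ell^{19}$, and the other is at least $t^{0.249}$.*

### 4.3 Regret Analysis

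By Lemma 7, a new collision needs an arm that one learner has sampled far more often than the other. By Lemma 4(b), this requires $Q$ to be large already. The next lemma bounds the probability that such an earlier accident produces a new one.

**Lemma 8** (proved in Appendix C.1). *For non-resonant rates,*
$$\mathbb P\big(\text{a collision occurs in }[t,2t]\big)\lesssim t^{-\kappa/2}+\sum_m\mathbb P(Q_\infty\ge m)\,\pi(m),$$
*where $m$ ranges over the powers of two in $[t^{0.497},4t]$, and*
$$\pi(m)=\begin{cases}t^{-0.01}\max(t^{-1/2},\,m/t)&\text{if }m\le t^{0.99},\\ t^{-0.025}&\text{otherwise.}\end{cases}$$

Each application of Lemma 8 improves the tail exponent of $Q_\infty$ by a fixed amount, until it exceeds $1$. This gives our main result.

**Theorem 9** (proved in Appendix C.2). *Let $\beta_L,\beta_R>4$ be non-resonant. For every $K\ge2$, every strictly ordered instance and every tie-breaking rule, the expected total number of collisions is finite, and*
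$$\lim_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}=\frac{\beta_L+\beta_R}{2}\sum_{a=2}^K\frac1{\Delta_a}.$$

## 5. Conclusion and Future Work

For strictly ordered arms, Sparring with two unmodified UCB learners meets the conjectured bound for almost every pair of exploration rates. Near equal rates, it fails on a residual set of measure zero.

Several questions remain. Our bound is asymptotic, and we do not know whether a specific ratio such as $\sqrt2$ is non-resonant. Rational ratios with $\rho\le0$ are not decided here. Finally, the strict order is used in Lemmas 4(b) and 5, so ties or cycles among the suboptimal arms need a further argument.

## Appendix A. The Good Event: Proof of Lemma 4

**Probability of $G_t$.** Each play of arm $1$ changes $S_1^j$ by $\pm1$, with nonnegative conditional mean. Cover the counts from $1$ to $2t$ by $O(\ell^2)$ ranges $[n,(1+1/\ell)n]$. By the maximal Azuma–Hoeffding inequality, (G1) fails in a given range with probability at most $\exp(-\kappa\ell/(2+2/\ell))\le Ct^{-\kappa/2}$.

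By Hoeffding's inequality, a given block violates (G2) with probability at most $e^{-\delta C_0\ell}$. It violates the first part of (G3) with probability at most $2e^{-C_0^2\ell/2}$.

A block of at least $\ell^6$ steps contains $\ell^2/2$ disjoint pieces of length $\lceil\ell^4\rceil$. On each piece, $Z$ moves by more than $\ell^2$ with probability at least $c$. So the block violates the second part of (G3) with probability at most $e^{-c\ell^2}$. For $C_0$ large, a union bound over the $O(t^2)$ blocks gives the claim.

**(a)** Since $\beta_j/2>\kappa$, (G1) gives
$$U_1^j(s)\ge c\sqrt{\ell/N_1^j(s)}\qquad(\sqrt t\le s\le2t).\tag{2}$$
In particular $F(2t)\le\sqrt t$ and $Q(2t)\le4t$.

**(b)** Consider the last play of $a$ by $j$, before $s$, in a round where $U_1^j\ge0$. The index of $a$ is nonnegative in that round, and at most $F(s)$ plays of $a$ follow. Hence
$$S_a^j(s)\ge-\sqrt{\beta_jN_a^j(s)\log s}-1-F(s).\tag{3}$$
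If there is no such play, then $N_a^j(s)\le F(s)$ and (3) still holds.

Fix $a\ge2$. In the sum $\sum_j\sum_{b\ge a}S_b^j(s)$, duels within $\{a,\dots,K\}$ cancel. By (G2), this sum is at most $-\delta n_a/2+C\ell$, where $n_a$ counts the duels between $\{a,\dots,K\}$ and its complement. Every duel between different arms is counted in some $n_a$. Together with (3), this gives
$$D\le C(\sqrt{M\ell}+\ell+F).$$
Since $M\le2(B+D)$, we obtain $M\le C(B+F+\ell)$. Both claims follow.

**(c)** For $t/\ell\le s\le2t$, inequality (3) bounds every score below by $-C\sqrt{s\ell}$. The scores of both learners sum to zero, so $|S_a^j(s)|\le C\sqrt{s\ell}$.

Let $2Kt/\ell\le s\le 2t$. Some arm is played by $j$ at least $(s-1)/K$ times before $s$. The last of these plays is in a round $s'\ge t/\ell$, where the index of this arm is at most $C\sqrt{\ell/s}$. The same bound then holds for $U_1^j(s')$, and (2) gives $N_1^j(s)\ge cs$.

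The number of perfect rounds before $t$ is thus at least $N_1^L(t)-D(t)\ge3c_0t$ for a suitable $c_0$. The bounds on $I$ follow. ∎

## Appendix B. Proofs of Lemmas 5, 6 and 7

We work on $G_t$ and use three elementary estimates. A curve with count $n$ satisfies
$$\frac{c}{t\sqrt{n\ell}}\le g'(s)\le\frac1{t\sqrt n}\qquad(s\in I).\tag{4}$$
For $u\le s$ in $I$, Lemma 4(c) gives
$$U_1^j(s)-U_1^j(u)=\frac{S_1^j(s)-S_1^j(u)}{N_1^j(s)}+O\Big(\frac{(s-u)\sqrt\ell}{t^{3/2}}\Big).\tag{5}$$
Applying (G2) to the duels of arm $1$ against the other arms gives
$$S_1^j(s)-S_1^j(u)\ge e_j(Z(s)-Z(u))-C\ell.\tag{6}$$

For a learner $j$ and an arm $a\ge2$, we also define
$$\Phi_a^j(r)=N_a^j(r)\big(U_a^j(r)-U_1^j(r)\big)=S_a^j(r)+\sqrt{\beta_jN_a^j(r)\log r}-N_a^j(r)U_1^j(r).\tag{7}$$

### B.1 Proof of Lemma 5

Let $w=s-u$. Suppose that $j$ plays $a\ge2$ exactly $y\ge1$ times in $[u,s)$, the last time in round $r$. Then $\Phi_a^j(u)\le0\le\Phi_a^j(r)$. Let $y'$ be the total number of plays of arms worse than $a$ in $[u,s)$. We bound the change of each term of (7) between $u$ and $r$.

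- There is no collision, so all but at most $y'$ of these plays are against better arms. By (G2), the score changes by at most $-\delta y/2+2y'+C\ell$.
- The square root increases by at most $C\sqrt{y\ell}+Cw/\sqrt t\le C\sqrt{y\ell}+C\sqrt w$.
- Since $U_1^j>0$, the last term changes by at most $N_a^j(u)(U_1^j(u)-U_1^j(r))$. By (5), (6) and (G3), this is at most $C(\ell+\sqrt{w\ell})$.

The total change is nonnegative, so $y\le C(y'+\ell+\sqrt{w\ell})$. Induction from $a=K$ down to $a=2$ proves the first claim.

For a run of $w'$ non-perfect rounds, apply the first claim from the perfect round just before it. We get $w'\le C(\ell+\sqrt{(w'+1)\ell})$, and so $w'\le C\ell$. ∎

### B.2 Proof of Lemma 6

Let $f(r)=\min(U_1^j(r),U_a^j(r))$. In every round, one of the arms attaining this minimum is not played by $j$. Both arms have count at least $v^2$ throughout $[s-v,s]$. So (4) gives $f(r+1)\le f(r)+1/(tv)$. Therefore
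$$U_1^j(s)\le f(s)+\frac{\ell^{3/2}}t\le U_1^j(u)+\frac{\ell^{3/2}+1}{t}.$$
By (5), $S_1^j(s)-S_1^j(u)\le C\ell^{3/2}$. Now apply (6). ∎

### B.3 Proof of Lemma 7

**Closeness.** The round $s_0$ is quiet, and Lemma 5 gives $s-s_0\le C\ell$. The curve of $a_j$ is at most $U_1^j$ at $s_0$. It is at least $U_1^j$ at the first later play of $a_j$ by $j$. By (4) and (5), both quantities move by $O(1/t)$ per round. Hence $a_j$ is close for $j$ at $s_0$.

**One count is small.** Let $v=\lceil\ell^9\rceil$. At least $\ell^6$ rounds of $[s_0-v,s_0)$ are perfect. This follows from the definition of an anchor if the anchor is within $v/2$ rounds of $s_0$, and from Lemma 5 otherwise.

Suppose that both counts exceed $\ell^{19}\ge2v^2$. Lemma 6 for both learners gives $|Z(s_0)-Z(u)|\le C\ell^{3/2}$ throughout this window. This contradicts (G3).

**The other count is large.** Let $j$ be a learner whose count is $n\le\ell^{19}$, with score $\sigma$. Let $(n',\sigma')$ be the count and score of the other learner $j'$, and suppose that $n'<t^{0.249}$. Both indices are $O(\sqrt{\ell/t})$ at $s_0$, so
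$$\frac{\sigma^2}{n}=\beta_j\log s_0\,\big(1+O(\sqrt{n/t})\big),\qquad\frac{\sigma'^2}{n'}=\beta_{j'}\log s_0\,\big(1+O(\sqrt{n'/t})\big).$$
Put $k=|\sigma'|$ and $x=\beta_j/\beta_{j'}$. Then $1\le k\lesssim\sqrt{n'}$. Dividing the two relations gives
$$|nk^2x-\sigma^2n'|\lesssim n'^{3/2}t^{-1/2}.$$
By non-resonance, the left side is $\gtrsim n'^{-0.505}$. Hence $n'^{2.005}\gtrsim t^{1/2}$. This is impossible for large $t$, because $2.005\times0.249<1/2$. ∎

## Appendix C. Controlling Collisions

The next lemma says that there are few ways for both learners to be on the verge of switching at once. It does not use non-resonance.

**Lemma 10.** *Fix a curve $g_j$ for each learner, one of them with count $\lesssim1$. Fix integers $d_L,d_R\ge0$ and $\Sigma$. To an integer pair $(s,x)$ with $s\in I$, associate the counts $N_1^j=s-d_j$, the scores $S_1^L=x$ and $S_1^R=\Sigma-x$, and the resulting indices $U_1^j$ at time $s$. Then $\lesssim1$ pairs satisfy, for both learners,*
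$$s-d_j\ge ct,\qquad|g_j(s)|\lesssim t^{-1/2},\qquad|U_1^j-g_j(s)|\lesssim1/t.$$

*Proof.* Define
$$H_j(s)=(s-d_j)g_j(s)-\sqrt{\beta_j(s-d_j)\log s}.\tag{8}$$
The third condition says that $S_1^j=H_j(s)+\tilde O(1)$. The first two conditions restrict $s$ to an interval, on which
$$H_j'(s)=(s-d_j)g_j'(s)+\tilde O(t^{-1/2}).$$
By (4), $(H_L+H_R)'\gtrsim1$ on this interval. Since $H_L(s)+H_R(s)=\Sigma+\tilde O(1)$, there are $\lesssim1$ possible values of $s$. Each leaves $\lesssim1$ values of $x$. ∎

We also use two standard facts about a simple random walk $V$ started at zero:
$$\max_z\mathbb P(V_n=z)\le\frac C{\sqrt n},\qquad\mathbb P\Big(\max_{i\le n}V_i\le h\Big)\le\frac{C(h+1)}{\sqrt n}\quad(h\ge0).\tag{9}$$

### C.1 Proof of Lemma 8

**Step 1: a collision after a long collision-free stretch.** Suppose that $G_t$ holds and that $[t,2t]$ contains a collision.

In any $\lceil\ell^7\rceil$ consecutive rounds of $[2c_0t,2t]$, at most $\lceil\ell^6\rceil$ perfect rounds fail to be anchors. By Lemma 4(c), $[2c_0t,t)$ therefore contains at least $c_0t/2$ anchors. The first collision after each of them is quiet.

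By Lemma 7, a quiet round with two suboptimal arms involves a play of an arm with count at most $2\ell^{19}$. So
$$\text{at most }C\ell^{19}\text{ quiet rounds have two suboptimal arms.}\tag{10}$$
Hence some collision is the first collision after at least $t/\ell^{20}$ anchors. Let $a$ be its arm, and let $s_0$ be the last perfect round before it. Then:

1. There is an anchor before $s_0-t/\ell^{21}$, with no collision between it and $s_0$.
2. Arm $a$ is close for both learners at $s_0$.
3. One learner $j_0$ has $N_a^{j_0}(s_0)\le\ell^{19}$, and the other learner $j_1$ has $N_a^{j_1}(s_0)\ge t^{0.249}$.

The two counts differ by at most $D(s_0)$. So Lemma 4(b) gives $Q(s_0)\gtrsim t^{0.498}$.

Call a perfect round with these three properties *dangerous*. Its *type* consists of $a$, $j_0$, the curve $g$ of arm $a$ for $j_0$ at $s_0$, and the power of two $m$ with $m\le Q(s_0)<2m$. We have $m\in[t^{0.497},4t]$, and there are $\lesssim1$ types for each $m$. Fix a type.

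Between the anchor and $s_0$, the quantity $Q$ is constant by Lemma 4(a). Let $r\le r'$ lie in this stretch. Lemma 5, applied from the last perfect round up to $r$, shows that $[r,r')$ contains $\lesssim\sqrt{r'-r+1}$ non-perfect rounds. With (G3) and (5), this gives
$$|U_1^j(r')-U_1^j(r)|\lesssim\frac{\sqrt{r'-r+1}}{t}.\tag{11}$$

**Step 2: localization in time.** Set
$$w=\begin{cases}\big\lfloor\min\{(t/m)^2,\ t/\ell^{22}\}\big\rfloor&\text{if }m\le t^{0.99},\\ \lfloor t^{0.1}\rfloor&\text{otherwise.}\end{cases}$$
For each multiple $u$ of $w$, let $A_u$ be the event that $G_t$ holds and that $[u+w,u+2w)$ contains a dangerous round $s_0$ of our type. Let $E_u$ be the event that the history before $u$ agrees with that of some outcome in $A_u$. Then $E_u$ depends only on the history before $u$, and $A_u\subset E_u$. We claim that
$$\sum_u\mathbb P(E_u)\lesssim\mathbb P(Q_\infty\ge m).\tag{12}$$

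On $E_u$ we have $Q(u)\ge m$. By (4) and (11), we also have $|g(u)-U_1^{j_0}(u)|\lesssim w/t$.

Suppose that $E_u$ and $E_{u'}$ both occur, with $0<u'-u\le t/\ell^{22}$. In an outcome witnessing $E_{u'}$, the interval $[u,u']$ lies within the collision-free stretch. So (11) holds between $u$ and $u'$. Since $g'\gtrsim1/t$, we get $u'-u\lesssim w+\sqrt{u'-u}$, and thus $u'-u\lesssim w$.

The interval $I$ is covered by $\lesssim1$ intervals of length $t/\ell^{22}$. Hence $\lesssim1$ of the events $E_u$ can occur together, which proves (12).

It remains to show that $A_u$ has probability $\lesssim\pi(m)$ given any history in $E_u$. Fix such a history. Let $V$ be the walk formed by the unread entries of stack $(1,1)$.

On $A_u$, let $i$ be the number of perfect rounds in $[u,s_0)$. Then $i=s_0-u-\tilde O(\sqrt w)$, so $i\in[w/2,2w]$. Put $v=\min(w,\lfloor t^{0.1}\rfloor)$. At least $v/2$ of the $v$ rounds before $s_0$ are perfect. Lemma 6 for $j_1$ therefore gives
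$$e_{j_1}(V_i-V_{i'})\le C\ell^{3/2}\qquad\text{for }i-v/2\le i'\le i.\tag{13}$$

**Step 3: the case $m>t^{0.99}$.** Here $v=w$. By closeness and (11),
$$g(s_0)=U_1^{j_0}(u)+\tilde O(\sqrt w/t).$$
So $s_0$, and hence $i$, lies in an interval of length $\lesssim\sqrt w$ determined by the history. Let $i_0\ge w/2$ be the smallest possible value of $i$ in this interval. By (G3) and (13),
$$e_{j_1}(V_{i_0}-V_{i'})\lesssim w^{1/4}\qquad\text{for }i_0-w/4\le i'\le i_0.$$
By (9) for the reversed walk, this has probability $\lesssim w^{-1/4}\lesssim t^{-0.025}$.

**Step 4: the case $m\le t^{0.99}$.** Condition also on all stacks other than $(1,1)$. We may assume that they satisfy (G2). We first show that the numbers of entries read from them during $[u,s_0)$ have $\lesssim1$ possible values.

For a stack with two suboptimal arms, this follows from (10). Now fix a learner $j$ and an arm $b\ge2$. Let $y$ be the number of rounds in $[u,s_0)$ in which $j$ plays $b$ against arm $1$. Let $W_y$ be the score of $b$ in the first $y$ unread entries of that stack.

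Since $|g(s_0)|\lesssim t^{-1/2}$ and $g'\gtrsim1/t$, we have $|s_0-\tau|\lesssim\sqrt t$ for some $\tau\in I$ that depends only on $g$. Define
$$\psi(y)=S_b^j(u)+W_y+\sqrt{\beta_j(N_b^j(u)+y)\log\tau}-(N_b^j(u)+y)\,U_1^j(u).$$
This function is determined by the conditioning.

By Lemma 4(b), $M(s_0)\lesssim m$. So (11) and the choice of $w$ give
$$M(s_0)\,|U_1^j(r)-U_1^j(u)|\lesssim m\sqrt w/t\le1\qquad(u\le r\le s_0).\tag{14}$$
From (7), (10) and (14), we get $\Phi_b^j(s_0)=\psi(y)+\tilde O(1)$.

Since $s_0$ is perfect, $\Phi_b^j(s_0)\le0$. If $y\ge1$, then $\Phi_b^j\ge0$ at the last play of $b$ by $j$ before $s_0$. From that round to $s_0$, the score falls by at most $1$ and the square root in (7) increases. The last term of (7) changes by $\tilde O(1)$, by (14). Hence either $y=0$ or $|\psi(y)|\lesssim1$.

On the other hand, (G2) and $U_1^j(u)>0$ give, for two feasible values $y<y'$,
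$$\psi(y')-\psi(y)\le-\delta(y'-y)/2+C\ell+C\sqrt{(y'-y)\ell}.$$
So only $\lesssim1$ values of $y$ are possible, as claimed.

Fix one of the $\lesssim1$ possible vectors of these numbers. It determines:

- both curves of arm $a$ at $s_0$;
- the offsets $d_j=s_0-N_1^j(s_0)$ and the sum $\Sigma=S_1^L(s_0)+S_1^R(s_0)$;
- the differences $s_0-i$ and $S_1^L(s_0)-V_i$.

By Lemma 10, the pair $(i,V_i)$ then has $\lesssim1$ possible values $(i,z)$.

For each of them, (13) constrains the last $\lfloor v/4\rfloor$ steps before $i$. By (9), this constraint has probability $\lesssim v^{-1/2}$. Given those steps, the event $V_i=z$ has probability at most $Cw^{-1/2}$, because at least $w/4$ earlier steps remain. Finally $v\ge t^{0.02}/2$, so
$$(vw)^{-1/2}\lesssim t^{-0.01}\max(t^{-1/2},m/t).$$

Combining Steps 3 and 4 with (12), summing over types and adding $\mathbb P(G_t^c)$ proves the lemma. ∎

### C.2 Proof of Theorem 9

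**Tail of $Q_\infty$.** Fix $\theta^*$ with $1<\theta^*<\min(1.002,\kappa/2)$. Apply Lemma 4(a) with $t=4^k$. It shows that arm $1$ has a negative index somewhere in $[2^k,2^{k+1}]$ with probability at most $Ck^C2^{-\kappa k}$. Summing over $k$ gives
$$\mathbb P(F(\infty)^2\ge m)\le Cm^{-\theta^*}.\tag{15}$$

Suppose that $\mathbb P(Q_\infty\ge m)\le Cm^{-\theta}$ for all $m\ge1$, with $0\le\theta\le\theta^*$. This is true for $\theta=0$. The terms in Lemma 8 then satisfy
$$m^{-\theta}\pi(m)\le\begin{cases}t^{-0.497\theta-0.51}&\text{if }m\le t^{1/2},\\ t^{-\theta-0.01}(m/t)^{1-\theta}&\text{if }t^{1/2}<m\le t^{0.99},\\ t^{-0.99\theta-0.025}&\text{if }m>t^{0.99}.\end{cases}$$
Each expression is at most $t^{-\theta-0.005}$.

The event $B(\infty)\ge m$ requires a collision in round $m$ or later. Summing Lemma 8 over dyadic $t$ and using (15), we obtain the tail bound with exponent $\min(\theta+0.004,\theta^*)$. After finitely many iterations the exponent is $\theta^*>1$. Hence $\mathbb E[Q_\infty]<\infty$, which proves the first claim.

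**The constant.** Almost surely, $Q_\infty<\infty$ and $G_t$ holds for all large powers of two $t$. For these $t$, every round of $[t,2t]$ is eventually quiet, and $M(2t)=O(\log t)$. By Lemma 7, only finitely many rounds have two suboptimal arms. Moreover, $U_1^j(s)$ is eventually positive and tends to zero.

Every count $N_a^j$ tends to infinity, since otherwise the corresponding index would diverge. For $a\ge2$, the law of large numbers then gives $S_a^j/N_a^j\to-\Delta_a$.

At each late play of $a$, its index is positive. This yields $N_a^j(T)\le(1+o(1))\beta_j\Delta_a^{-2}\log T$. By Lemma 4(c), there is a perfect round in $[cT,T]$. In that round the index of $a$ is at most $o(1)$, which yields the matching lower bound. So $R_T/\log T\to C^*$ almost surely.

Finally, Lemma 4(b) gives $R_T\mathbf 1_{G_T}/\log T\le C(Q_\infty+1)$, which is integrable. Also $\mathbb E[R_T\mathbf 1_{G_T^c}]\le T\,\mathbb P(G_T^c)\to0$. Dominated convergence completes the proof. ∎

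## Appendix D. Lower Bound: Proof of Theorem 2

Write $\Delta=\Delta_2$, and $\beta_j=\beta m_j$ with positive integers $m_L,m_R$. Put
$$\lambda=\sqrt{\log T},\qquad z=\frac{\sqrt{\beta_R}-\sqrt{\beta_L}}2 .$$
Then $\rho=(1-z^2)/2$ and $|z|<1$. Fix a small $\varepsilon>0$, on which constants may depend, and let $T$ be large.

Choose integers $n\equiv\sigma\pmod 2$ with
$$n=\beta\Delta^{-2}\log T+O(1),\qquad\sigma=-\Delta n+O(1),\qquad\tau:=e^{\sigma^2/(\beta n)}\in[cT,T/2].$$
The *target* of learner $j$ is the count and score $(m_jn,m_j\sigma)$ on arm $2$. Both targets have the same curve
$$g(s)=\frac\sigma n+\sqrt{\frac{\beta\log s}{n}},$$
which vanishes at $\tau$. Let $t_2=\lfloor(1-\varepsilon)\tau\rfloor$.

**Step 1: the opening.** Let $t_1\in[\lambda,2\lambda]$ be an integer, to be specified in Step 3. Prescribe the results before round $t_1$ as follows:

- $L$ loses every collision;
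- arm $2$ loses every duel against arm $1$;
- a perfect round is won by the learner with the smaller $S_1^j$, and by $L$ in case of equality.

This event has probability at least $2^{-t_1}$. On it, $S_1^L+S_1^R\ge0$ and $S_1^j\ge-1$ throughout, so $U_1^j>0$. Arm $2$ of $L$ always loses, so it is played $O(\log t_1)$ times. Arm $2$ of $R$ wins at most that often, so it is also played $O(\log t_1)$ times. It follows that $|S_1^j(t_1)|=O(\log t_1)$.

**Step 2: the paths of arm 2.** Until the next collision, the count and score of arm $2$ for $j$ follow a path $(k,\sigma_j(k))$, determined by the unread results against arm $1$.

Let $C_1$ be large, and leave this path free up to $k=m_jn-\lceil C_1\lambda\rceil$. By Kolmogorov's inequality and the law of large numbers, with probability at least $1/2$ both free parts satisfy
$$|\sigma_j(k)+\Delta k|\le C\lambda,\qquad\sigma_j(k)\le-\Delta k/2+C\log t_1,\tag{16}$$
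where $C$ does not depend on $C_1$.

Prescribe the next $\lceil C_1\lambda\rceil$ results, first wins and then losses, so that each path ends at its target. This is possible for large $C_1$ because $\Delta<1$, and it has probability at least $e^{-C\lambda}$. The second inequality in (16) remains valid on this part.

We claim that
$$\varphi(k):=\sigma_j(k)+\sqrt{\beta_jk\log\tau}\ge\tfrac12\quad\text{at every point before the target.}\tag{17}$$
The square root equals $\Delta\sqrt{km_jn}+O(1)$. For $k<\Delta^2m_jn/4$, the claim follows from $\sigma_j(k)\ge-k$. On the rest of the free part, (16) gives $\varphi(k)\ge\Delta^2C_1\lambda/4-C\lambda\ge1$. The prescribed wins increase $\varphi$. Each prescribed loss decreases it by $1-\Delta/2+o(1)\ge1/2$, and $\varphi=0$ at the target. This proves (17).

**Step 3: reaching the targets.** Condition on the opening and on these paths. Let $V$ be the walk formed by the entries of stack $(1,1)$ that are unread at $t_1$. Let $\tilde{\mathbb P}$ be the law under which its first $t_2$ steps are i.i.d. with mean
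$$\mu=z\sqrt{\tau\log\tau}\,/\,t_2.$$
For small $\varepsilon$, we have $|\mu|s\le\sqrt{s\log s}$ whenever $3\le s\le t_2$.

Let $A$ be the event that, for all $i\le t_2$,
$$|V_i-\mu i|\le\min\Big\{\sqrt{(i+t_1)\log(i+t_1)},\ C\sqrt T\Big\}.$$
The maximal Hoeffding inequality, applied on dyadic ranges of $i+t_1$, gives $\tilde{\mathbb P}(A)\ge3/4$.

On $A$, the following bounds hold for $s\in[t_1,t_2]$ as long as $[t_1,s)$ contains no collision:
$$N_2^j(s)=O(\log s),\qquad|S_1^j(s)|\le2\sqrt{s\log s}+O(\log s),\qquad0<U_1^j(s)\le C\sqrt{\frac{\log s}s}.$$
This follows by induction on $s$. The first bound implies the other two, since $\beta_j>4$. The third ensures that arm $2$ is played only when its index is positive. By (16), this preserves the first bound. It also prevents either learner from passing its target, since $g<0$ before $\tau$.

Suppose that the first collision from $t_1$ on occurs at $s\le t_2$. There is a perfect round within $O(\log s)$ rounds before it. As in the first part of Appendix B.3, the two curves of arm $2$ from that round are within $O(\log s/s)$ of the respective indices $U_1^j(s)$. Their counts are $O(\log s)$, and their values at $s$ are $O(\sqrt{\log s/s})$.

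By (4), the times $s\in[\lambda,3\lambda]$ at which such a curve exists lie in $O(\log^2\lambda)$ deterministic intervals, each of length $O(\sqrt\lambda\log^{3/2}\lambda)$. We choose $t_1$ so that $[t_1,t_1+\sqrt\lambda]$ avoids them. The number $i$ of perfect rounds in $[t_1,s)$ is then at least $c\sqrt s$.

For $s\in[t,2t]$, the counts and scores of the two curves are $O(\log t)$. So are $d_j=s-N_1^j(s)$, $\Sigma=S_1^L(s)+S_1^R(s)$, $s-t_1-i$ and $S_1^L(s)-V_i$. By Lemma 10, $(i,V_i)$ lies in a deterministic set of size at most $C(\log t)^C$. Each point of this set has $\tilde{\mathbb P}$-probability $O(t^{-1/4})$. Summing over $t=t_1,2t_1,4t_1,\dots$ gives $o(1)$.

Hence, with $\tilde{\mathbb P}$-probability at least $1/2$, the event $A$ holds and $[t_1,t_2]$ contains no collision. Both targets are then reached by $t_2$. Indeed, for small $\varepsilon$, (17) shows that a learner short of its target has $U_2^j\ge c/\log T>U_1^j$ throughout $[(1-2\varepsilon)\tau,t_2]$.

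On $A$, the likelihood ratio satisfies
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}\ge\exp\big(-\mu V_{t_2}+\mu^2t_2/2-|\mu|^3t_2\big)\ge e^{-\mu^2t_2/2-C\lambda}.$$
Combining Steps 1 to 3, with probability at least
$$T^{-z^2/(2(1-\varepsilon))}\,e^{-C\lambda}\tag{18}$$
both learners are at their targets at time $t_2$, and $S_1^L(t_2)=z\sqrt{\tau\log\tau}+O(\sqrt T)$. From now on we condition only on a history before $t_2$ with these properties.

**Step 4: a narrowing corridor.** Define $H_j$ by (8), with $g_j=g$ and $d_j=m_jn+1$. While rounds remain perfect, $\Sigma=S_1^L+S_1^R=O(\log T)$ is constant and $S_1^L$ is a simple random walk. Round $s$ is again perfect if
$$H_L(s)<S_1^L(s)<\Sigma-H_R(s).$$
On $[t_2,(1+\varepsilon)\tau]$ we have
$$H_j'(s)=\frac{\Delta}{2\log T}\big(1+\log(s/\tau)+o(1)\big)\in\big[\eta,\ C/\lambda^2\big],\qquad\eta:=c/\lambda^2.$$

At time $\tau$, the corridor has width of order $\sqrt{T\log T}$. Let $t_3$ be the last integer in this range at which its width is at least $2\lambda$. Then $\tau<t_3\le\tau+O(\sqrt T\log^{3/2}T)$. The midpoint of the corridor at $t_3$ is $z\sqrt{\tau\log\tau}+O(\log^2T)$.

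Recenter the walk at the integer nearest to this midpoint. It starts within $O(\sqrt T)$ of zero and has order $T$ steps to make. It stays in the corridor if its absolute value is at most $\lambda/2+\eta k$ whenever $k$ steps remain. We show that this has probability at least
$$T^{-1/2}e^{-C\lambda}.\tag{19}$$

By Donsker's theorem, there is $q>0$ with the following property for every large integer $r$. A walk started in $[-2r,2r]$ stays in $(-3r,3r)$ for $r^2$ steps and ends in $[-r,r]$ with probability at least $q$.

Put $r_i=2^i\lfloor\lambda/6\rfloor$ for $0\le i\le i^*$, where $r_{i^*}\in[\lambda^4,2\lambda^4]$. Going backward from $t_3$, form stages $0,\dots,i^*$. Stage $i$ consists of $\lceil6/(\eta r_i)\rceil$ pieces of length $r_i^2$, so it lasts at least $3r_{i+1}/\eta$ steps. The permitted absolute value is therefore at least $3r_i$ throughout stage $i$. There are $O(\lambda)$ pieces in all. So a walk that begins stage $i^*$ in $[-r_{i^*},r_{i^*}]$ completes all stages with probability at least $e^{-C\lambda}$.

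The total length $k^*$ of the stages is of order $\lambda^8$. By the local limit theorem, the walk begins stage $i^*$ in $[-r_{i^*},r_{i^*}]$ with probability at least $c/\sqrt T$. If it does so after violating the constraint $k$ steps earlier, it has moved by at least $\eta(k+k^*)/2$ in $k$ steps. This has probability at most $2e^{-\eta^2k^*/8}\le2e^{-c\lambda^4}$. The sum over $k\le T$ is $o(T^{-1/2})$, which proves (19).

**Step 5: entering a collision.** At $t_3$, both margins $S_1^j-H_j$ are positive and $O(\lambda)$. Prescribe wins for $L$ until $R$ selects arm $2$. During these rounds, the margin of $L$ increases and that of $R$ falls by at least $1/2$ per round.

Then prescribe wins for $R$ until $L$ also selects arm $2$. The margin of $L$ now falls by at least $1/2$ per round. Meanwhile $R$ stays on arm $2$: each win raises that index by at least $c/\log T$, whereas $U_1^R$ changes by $O(T^{-3/2})$.

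The two phases take $O(\lambda)$ rounds, so they have probability at least $e^{-C\lambda}$. In the second phase, $R$ wins at least once.

**Step 6: staying in collision.** As long as the collisions continue, up to time $T$, we have $U_1^j\le C\sqrt{\log T/T}$. Let $Y_i$ be the score of $L$ in the first $i$ of them.

At the first collision, the counts of arm $2$ are $O(\log T)$. Since $g\ge0$ after $\tau$, we also have $N_2^LU_2^L\ge0$ and $N_2^RU_2^R\ge1$. After $i$ collisions, the square root in (7) has grown by at least $c\min(i,\lambda\sqrt i)$. For $1\le i\le T/\log T$, the term $N_2^jU_1^j$ is negligible in comparison. So both learners keep playing arm $2$ as long as
$$-c\min(i,\lambda\sqrt i)<Y_i<1+c\min(i,\lambda\sqrt i).$$

Prescribe the first $2\lceil\lambda\rceil$ results to alternate, starting with a win for $L$. This has probability at least $e^{-C\lambda}$. Afterwards, use Hoeffding's inequality for $i\le\lambda^2$, and its maximal version on dyadic ranges for larger $i$. The probability of a violation up to $T/\log T$ is at most
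$$\sum_{i\ge\lambda}2e^{-ci}+C(\log T)\,e^{-c\lambda^2}=o(1).$$

We thus obtain $\lfloor T/\log T\rfloor$ collisions before time $T$, each of cost $\Delta$. Together with (18) and (19), this gives
$$\mathbb E[R_T]\ge T^{\frac12-\frac{z^2}{2(1-\varepsilon)}}\,e^{-C\sqrt{\log T}}.$$
Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎
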